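\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\newcommand{\HH}{\mathbb{H}}
\newcommand{\jz}{\mathcal{J}^{(0)}}
\newcommand{\jo}{\mathcal{J}^{(1)}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sR}{\mathsf{R}}

\begin{document}

\title{Worst case rates of variable selection for penalized quasi likelihood estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst case order of the probability that a Bridge type quasi likelihood estimator selects an incorrect model. The assumptions are a polynomial type large deviation inequality of a fixed order $L$ and a polynomial tail bound for the first $k\geq2$ derivatives of the quasi likelihood function. For $k=3$, the exact exponent is strictly larger than the one given by the bounds of Kinoshita and Yoshida. It does not increase beyond $k=4$. Under the same assumptions, no nonrandom penalty that applies one monotone function to the size of each coordinate can guarantee the exponent $3L/4$. For volatility regression, we find the power of the sample size that the key index must exceed for correct selection, and give a model in which this power is sharp. \vspace{6pt}\\
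{\it Keywords}: Quasi likelihood analysis; Polynomial type large deviation inequality; Variable selection; Lower bound.
\end{abstract}

\section{Introduction}

A penalty that is singular at the origin can set some components of an estimator exactly to zero, and so selects a model. Given a quasi likelihood function $\HH_T$ and a penalty $p_T$, the penalized estimator is
\begin{align}
\hat\theta_T\in\underset{\theta\in\overline\Theta}{\rm argmax}\ \HH_T^\dagger(\theta),\qquad \HH_T^\dagger=\HH_T-p_T. \label{est}
\end{align}
Common penalties are the Bridge \citep{ff}, the Lasso \citep{tib}, SCAD \citep{fl} and MCP \citep{zhang}. For linear regression, the asymptotic theory of the Bridge is found in \cite{kf} and \cite{hhm}.

For stochastic processes, tails of estimators are controlled by the polynomial type large deviation inequality (PLDI) of \cite{y11}. \cite{ms} used it to prove moment convergence of penalized estimators. \cite{ky} showed that a PLDI passes from $\HH_T$ to $\HH_T^\dagger$, and deduced a rate of variable selection. Let $a_T$ be the diagonal rate matrix, with entries $\alpha_T^j$, and take the Bridge type penalty
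\begin{align}
p_T(\theta)=\sum_j(\alpha_T^j)^{-q'}|\theta_j|^q,\qquad 0<q<q'\leq1. \label{bridge}
\end{align}
Suppose that the normalized estimator has bounded moments of order $L$, and that three normalized derivatives of $\HH_T$ have bounded moments of order $m$. Their Corollary 1 and Proposition 5 then bound the probability of an incorrect model by a constant times
\begin{align}
\|a_T\|^{\kappa_{\rm KY}},\qquad \kappa_{\rm KY}=\frac{q'-q}{1/m+(2-q)/L}. \label{kyrate}
\end{align}

When moments of all orders are bounded, \cite{sy} and \cite{goda} obtained rates faster than every power, for procedures built on an initial estimator. \cite{yy22,yy23} proved selection consistency on the boundary and in non-identifiable models. We know of no improvement of (\ref{kyrate}), and of no lower bound under its assumptions.

This paper has three results. First, suppose that a PLDI of order $L$ holds and that $k\geq2$ derivatives have tails of order $m$. Then the exact worst case exponent for (\ref{bridge}) is
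\begin{align}
\kappa_k(q,q')=\min\biggl\{\frac{\delta}{1/m+s/L},\ \frac{\delta+(\ell-2)s}{1/m+\ell s/L}\biggr\}, \label{kappa}
\end{align}
where
\[
\delta=q'-q,\qquad s=1-\frac q2,\qquad \ell=\min\{k,4\}.
\]
The upper bound holds in every fixed dimension. It is attained, up to a constant, by least squares in a regression model with two parameters and one outlier. We have $\kappa_{\rm KY}=\kappa_2<\kappa_3$. Thus (\ref{kyrate}) is the right answer for two derivatives, but can be improved under the three derivatives assumed for it. Derivatives beyond the fourth give nothing more.

Second, we let $a_T=T^{-1/2}I$ and allow any penalty $\sum_j\varphi_T(|\theta_j|)$ with $\varphi_T$ nonrandom and nondecreasing. The supremum of the exponents that these penalties can guarantee under the same assumptions is $\kappa_k(0,1)$, which is less than $3L/4$. In contrast, thresholding the unpenalized estimator attains every exponent below $L$.

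Third, we treat the volatility model of \cite{uy}, with $n$ observations, a convex parameter space and the penalty (\ref{bridge}). Its identifiability is measured by a random index $\chi_0$. Put
\begin{align}
\gamma=\frac{(1-q)(2-q')}{2-q}. \label{gamma}
\end{align}
For every $\gamma'<\gamma$, selection is correct on $\{\chi_0>n^{-\gamma'}\}$, except with probability smaller than every power of $n$. In an explicit model, selection fails on $\{\chi_0\leq cn^{-\gamma}\}$ with conditional probability tending to one. Since $\gamma$ decreases in $q'$, a heavier penalty can make overfitting more likely.

Section \ref{sset} gives the conditions. Sections \ref{sup} and \ref{slow} prove the upper and lower bounds for the Bridge. Section \ref{sall} deals with other penalties, and Section \ref{sapp} with the volatility model.

\section{Penalized quasi likelihood estimator}\label{sset}

The parameter space $\Theta\subset\mathbb{R}^{\sf p}$ is bounded and open, and contains the true value $\theta^*$. The random fields $\HH_T$ are continuous on $\overline\Theta$. The matrix $a_T={\rm diag}(\alpha_T^1,\ldots,\alpha_T^{\sf p})$ is nonrandom, with $0<\alpha_T^j\leq1$ and $\|a_T\|=\max_j\alpha_T^j\to0$. We take any measurable maximizer in (\ref{est}), and put
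\[
\hat u_T=a_T^{-1}(\hat\theta_T-\theta^*),\qquad h_T(\theta)=\HH_T(\theta)-\HH_T(\theta^*).
\]
Let $\jz=\{j;\theta_j^*=0\}$ and $\jo=\{j;\theta_j^*\neq0\}$. Overfitting and underfitting are the events
\[
\mathcal{O}_T=\bigcup_{j\in\jz}\{\hat\theta_{T,j}\neq0\},\qquad \mathcal{U}_T=\bigcup_{j\in\jo}\{\hat\theta_{T,j}=0\},
\]
and $\mathcal{E}_T=\mathcal{O}_T\cup\mathcal{U}_T$. The letters $c$ and $C$ denote positive nonrandom constants that do not depend on $T$ and may change from line to line.

Fix $L,m\in(0,\infty)$ and an integer $k\geq2$.
\begin{description}
\item[{[B1]}] There exists $\varepsilon\in(0,1)$ such that, for all $T$ and $r>0$,
\[
P\Bigl[\sup_{|u|\geq r,\ \theta^*+a_Tu\in\overline\Theta}h_T(\theta^*+a_Tu)\geq-r^{2-\varepsilon}\Bigr]\leq Cr^{-L}.
\]
\item[{[B2]}] $\HH_T$ is $k$ times differentiable on a fixed open ball $B^*\subset\Theta$ centered at $\theta^*$, and
\[
M_T=1+\|a_T\|\,|\partial_\theta\HH_T(\theta^*)|+\|a_T\|^2\sum_{i=2}^k\sup_{B^*}|\partial_\theta^i\HH_T|
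\]
satisfies $P(M_T>t)\leq Ct^{-m}$ for all $T$ and $t>0$.
\item[{[B3]}] $p_T(\theta)=\sum_j\xi_T^jp(\theta_j)$ with positive, possibly random, weights. For some $0<q<q'\leq1$:
\begin{description}
\item[(i)] $p\geq0$ is differentiable on $\mathbb{R}\setminus\{0\}$, $p(0)=0$, and $p(x)/|x|^q$ has a finite positive limit as $x\to0$;
\item[(ii)] $\alpha_T^j\xi_T^j\leq C$ for $j\in\jo$, and $\xi_T^j\geq c\|a_T\|^{-q'}$ for $j\in\jz$.
\end{description}
\end{description}

Condition [B1] is [A1] of \cite{ky}. Their [A12], with $m_1=m$, implies [B2] with $k=3$. The penalty (\ref{bridge}) satisfies [B3].

Under [B1] and [B3], Theorem 1 of \cite{ky} gives [B1] for $\HH_T^\dagger$, with the same $L$ and another $\varepsilon$. Since $\HH_T^\dagger(\hat\theta_T)\geq\HH_T^\dagger(\theta^*)$, it follows that
\begin{align}
P(|\hat u_T|\geq r)\leq Cr^{-L}\qquad\text{for all }T\text{ and }r>0. \label{tail}
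\end{align}
Our upper bound needs only (\ref{tail}) in place of [B1].

We define $\kappa=\kappa_k(q,q')$ by (\ref{kappa}) on the larger range $0\leq q<1$, $q<q'<2$. There $\delta<2s$, so that $0<\kappa<L$. Comparing powers of $\alpha$, we obtain
\begin{align}
\alpha^{-\kappa/m}\max\bigl\{\alpha^{-\kappa/L},\ \alpha^{\ell-2}\alpha^{-\ell\kappa/L}\bigr\}^s=\alpha^{-\delta}\qquad(0<\alpha\leq1). \label{balance}
\end{align}

\section{Probability of variable selection}\label{sup}

The bound (\ref{kyrate}) comes from comparing $\hat\theta_T$ with the point where its false components are set to zero. We use further comparisons. Three points on the line through $\theta^*$ and $\hat\theta_T$ bound the penalty on the false components from above. A second difference bounds a false component from below. This last step is a form of the lower bound for nonzero entries of \cite{cxy}.

\begin{lemma}\label{lkey}
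Assume [B2] and [B3], and write $a=\|a_T\|$. There exist constants $R_1,C_0>0$ such that
\[
a^{-\delta}\leq C_0M_T\max\bigl\{|\hat u_T|,\ a^{\ell-2}|\hat u_T|^\ell\bigr\}^s
\]
on $\mathcal{O}_T\cap\{a|\hat u_T|\leq R_1\}$.
\end{lemma}

\begin{proof}
Fix $c_*\in(2^q,2)$. By [B3](i), we can take $R_1$ so small that $B^*$ contains the closed ball of radius $2R_1$ about $\theta^*$, and
\begin{align*}
&p(\pm2x)\leq c_*p(x),\quad p(x)\geq c|x|^q&&(|x|\leq R_1),\\
&|p(\theta_j^*+x)-p(\theta_j^*)|\leq C|x|&&(|x|\leq2R_1,\ j\in\jo).
\end{align*}
Put $r=|\hat u_T|$, $g=\max\{r,a^{\ell-2}r^\ell\}$ and $v=\hat\theta_T-\theta^*$. Then $|v|\leq ar\leq R_1$. Define
\[
f(t)=h_T(\theta^*+tv)\quad(|t|\leq2),\qquad \Pi=\sum_{j\in\jz}\xi_T^jp(v_j).
\]
Along this segment, the penalty on $\jo$ varies by at most $Cr$, by [B3](ii). The penalty on $\jz$ is $0$ at $t=0$, $\Pi$ at $t=1$, and at most $2\Pi$ at $t=\pm2$. Since $t=1$ maximizes the penalized function,
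\begin{align}
\Pi\leq f(1)+Cr,\qquad f(\pm2)\leq f(1)+\Pi+Cr. \label{three}
\end{align}

We have $|f'(0)|\leq M_Tr$ and $|f^{(\ell)}|\leq M_Ta^{\ell-2}r^\ell$. For $i=2,3$, let $b_i=f^{(i)}(0)/i!$ if $i<\ell$, and $b_i=0$ otherwise. Taylor's theorem gives
\[
|f(t)-b_2t^2-b_3t^3|\leq CM_Tg\qquad(|t|\leq2).
\]
With $b=b_2+|b_3|$, we obtain $f(1)\leq b+CM_Tg$ and $\max_\pm f(\pm2)\geq4b-CM_Tg$. Hence (\ref{three}) yields $\Pi\leq b+CM_Tg$ and $3b\leq\Pi+CM_Tg$. Therefore
\begin{align}
\Pi\leq CM_Tg. \label{gain}
\end{align}

Next take $j\in\jz$ with $x=v_j\neq0$, and let $e_j$ be the $j$th unit vector. Adding the inequalities $\HH_T^\dagger(\hat\theta_T\pm xe_j)\leq\HH_T^\dagger(\hat\theta_T)$, we have
\begin{align}
\xi_T^j\{2p(x)-p(2x)\}&\leq2\HH_T(\hat\theta_T)-\HH_T(\hat\theta_T+xe_j)-\HH_T(\hat\theta_T-xe_j)\notag\\
&\leq x^2\sup_{B^*}|\partial_\theta^2\HH_T|. \label{second}
\end{align}
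Put $y=|x|/a$. Then $\xi_T^jp(x)\geq ca^{-\delta}y^q$. From (\ref{second}) and (\ref{gain}), respectively,
\[
a^{-\delta}\leq CM_Ty^{2-q},\qquad a^{-\delta}\leq CM_Tgy^{-q}.
\]
The first inequality proves the lemma if $y^2\leq g$, and the second proves it if $y^2>g$.
\end{proof}

\begin{theorem}\label{tup}
Assume [B2], [B3] and either [B1] or (\ref{tail}). Then
\[
P(\mathcal{E}_T)\leq C\|a_T\|^{\kappa_k(q,q')}
\]
for every $T$.
\end{theorem}

\begin{proof}
Take $\eta\in(0,1)$ smaller than $R_1$, $1/C_0$ and all $|\theta_j^*|$, $j\in\jo$. By [B2] and (\ref{tail}), the event
\[
\{M_T\leq\eta a^{-\kappa/m},\ |\hat u_T|\leq\eta a^{-\kappa/L}\}
\]
has probability at least $1-Ca^\kappa$. On this event $|\hat\theta_T-\theta^*|\leq a|\hat u_T|\leq\eta$, because $\kappa<L$. So $\mathcal{U}_T$ does not occur. If $\mathcal{O}_T$ occurred, Lemma \ref{lkey} and (\ref{balance}) would give $a^{-\delta}\leq C_0\eta a^{-\delta}$, which is impossible.
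\end{proof}

\begin{example}
Formula (\ref{kappa}) gives $\kappa_2=\kappa_{\rm KY}$. For $k=3$, its first entry exceeds $\kappa_2$, and its second lies strictly between $\kappa_2$ and $L$. Hence $\kappa_3>\kappa_{\rm KY}$ for all values of the parameters. The simulation of \cite{ky} uses $q=0.3$ and $q'=2/3$. For these values, $\kappa_{\rm KY}\to11L/51$ and $\kappa_3\to22L/51$ as $m\to\infty$.
\end{example}

\section{Optimality of the rate}\label{slow}

In this section and the next, $T\geq1$, $\Theta=(-2,4)^2$ and $a_T=T^{-1/2}I$. Our examples are also locally asymptotically quadratic (LAQ). This means that
\[
h_T(\theta^*+a_Tu)=\Delta_T'u-\tfrac12u'\Gamma u+o_p(1)
\]
uniformly on compact sets, where $\Gamma$ is positive definite and $(\Delta_T,\Gamma)$ converges in distribution.

\subsection{A regression model with one outlier}

Let $0\leq q<1$, $q<q'<2$ and $\kappa=\kappa_k(q,q')$. Fix $D>10$ with $D-2D^q>10$. Let $W$ be a two-dimensional standard Wiener process, $\zeta$ a symmetric random sign, and $\tau\geq1$ a random variable with $P(\tau>t)=t^{-\kappa/2}$ for $t\geq1$. These three are independent. Define
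\begin{align*}
&\sM=\tau^{\kappa/(2m)},\qquad \sR=\tau^{\kappa/(2L)},\qquad \rho=\sR/\sqrt\tau,\\
&g=\max\{\sR,\rho^{\ell-2}\sR^2\},\qquad G=\sM g,\qquad \beta=\sqrt{G/\tau}.
\end{align*}
Then $P(\sM>t)\leq t^{-m}$ and $P(\sR>t)\leq t^{-L}$. By $\kappa<L$ and (\ref{balance}),
\begin{align}
\rho\leq1,\qquad 1\leq\sR\leq g\leq\sR^2,\qquad \frac{\beta^2}{\rho^2}=\frac G{\sR^2}\leq\sM,\qquad \sM g^s=\tau^{\delta/2}. \label{rel}
\end{align}
Both entries in the definition of $g$ are powers of $\tau$. So either $g=\sR$ for all $\tau$ (Case I), or else $g=\rho^{\ell-2}\sR^2$ for all $\tau$ (Case II). Put
\[
\psi(z)=\begin{cases}
z&\text{in Case I},\\
2z^2/(1+z^2)&\text{in Case II with }k\leq3,\\
z^2&\text{in Case II with }k\geq4.
\end{cases}
\]

We write $z=(\theta_1-1)/\rho$ and use the regression function
\[
\mu(\theta)=\bigl(\beta z,\ \sqrt{\sM}\,\theta_2-D\beta z,\ \beta\psi(z)\bigr).
\]
The true value is $\theta^*=(1,0)$. We observe the covariate $\tau$ and the process
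\[
Y_t=t\mu(\theta^*)+\bigl(W_t,\ \zeta D\sqrt{G\tau}\,1_{\{t\geq\tau\}}\bigr).
\]
The noise consists of a Wiener process and a single symmetric jump. The model does not depend on $T$.

The Gaussian quasi likelihood function is $\HH_T(\theta)=\mu(\theta)\cdot Y_T-T|\mu(\theta)|^2/2$. Let $\bar\mu$ denote the first two components of $\mu$. Since $\mu(\theta^*)=0$, we have $h_T=\HH_T=I_1+I_2$, where
\[
I_1=\bar\mu\cdot W_T-\frac T2|\bar\mu|^2,\qquad I_2=G\Bigl\{\zeta D1_{\{T\geq\tau\}}\psi(z)-\frac T{2\tau}\psi(z)^2\Bigr\}.
\]
Completing squares gives
\begin{align}
I_1\leq\frac{|W_T|^2}T-\frac T4|\bar\mu|^2,\qquad I_2\leq\frac{D^2G}2. \label{squares}
\end{align}

\begin{proposition}\label{pmodel}
This family $\HH_T$ is LAQ and satisfies [B1] and [B2].
\end{proposition}

\begin{proof}
The matrix $J=\partial_\theta\mu(\theta^*)$ has rank two, and $\sqrt T\mu(\theta^*+u/\sqrt T)\to Ju$ uniformly on compact sets. Hence LAQ holds with $\Gamma=J'J$ and $\Delta_T=J'(W_T,0)/\sqrt T$. The law of this pair does not depend on $T$.

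We verify [B1]. Let $\theta=\theta^*+u/\sqrt T$. By (\ref{rel}),
\[
(1+2D^2)T|\bar\mu|^2\geq T(\beta^2z^2+\sM\theta_2^2)\geq G|u|^2/\sR^2.
\]
With $c_1=1/(4+8D^2)$, (\ref{squares}) therefore yields
\[
\HH_T(\theta)\leq\frac{|W_T|^2}T+G\Bigl(\frac{D^2}2-c_1\frac{|u|^2}{\sR^2}\Bigr).
\]
Take $\varepsilon\in(0,1)$ with $\varepsilon\geq1-L/m$. Then $G\geq\sM\sR=\sR^{1+L/m}\geq\sR^{2-\varepsilon}$. Take $C_1\geq1$ with $c_1C_1^2\geq D^2$ and $c_1C_1^\varepsilon>4$. If $|u|\geq r\geq C_1\sR$ and $|W_T|^2/T\leq r$, then
\[
\HH_T(\theta)\leq r-\frac{c_1}2\frac{Gr^2}{\sR^2}\leq r-\frac{c_1C_1^\varepsilon}2r^{2-\varepsilon}<-r^{2-\varepsilon}.
\]
So the probability in [B1] is at most $P(\sR>r/C_1)+P(|W_1|^2>r)\leq Cr^{-L}$.

We turn to [B2]. The map $\bar\mu$ is affine and $|\partial_\theta\bar\mu|\leq C\sqrt{\sM}$. Thus $I_1$ contributes at most $C\sM(1+|W_T|/\sqrt T)$ to $M_T$.

In Case I, $I_2$ is quadratic, with
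\[
T^{-1/2}|\partial_\theta I_2(\theta^*)|\leq\frac{DG}{\sqrt\tau\rho}=D\sM,\qquad T^{-1}|\partial_\theta^2I_2|=\frac G{\sR^2}\leq\sM.
\]

In Case II, we have $\partial_\theta I_2(\theta^*)=0$ and $G/\tau=\sM\rho^\ell$. Hence
\[
T^{-1}I_2=\sM\rho^\ell\bigl\{d_T\psi(z)-\tfrac12\psi(z)^2\bigr\},\qquad d_T=\zeta D\frac\tau T1_{\{T\geq\tau\}}\in[-D,D].
\]
If $k\leq3$, the derivatives of $\psi$ and $\psi^2$ are bounded. So the $i$th derivative of $T^{-1}I_2$ is bounded by $C\sM\rho^{k-i}\leq C\sM$ for $i\leq k$. If $k\geq4$, then
\[
T^{-1}I_2=\sM\bigl\{d_T\rho^2(\theta_1-1)^2-\tfrac12(\theta_1-1)^4\bigr\},
\]
and all its derivatives are bounded by $C\sM$ on $\Theta$.

In every case, $M_T\leq C\sM(1+|W_T|/\sqrt T)$. By independence,
\[
P(M_T>t)\leq Ct^{-m}E[(1+|W_1|)^m].\qedhere
\]
\end{proof}

\subsection{The probability of overfitting}

Define
\[
\mathcal{S}_T=\{T/2\leq\tau\leq T,\ \zeta=1,\ |W_T|^2\leq T\},\qquad \theta^\circ=\bigl(1+\rho,\ D\sqrt{g/\tau}\bigr).
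\]

\begin{lemma}\label{lgap}
For all large $T$, $P(\mathcal{S}_T)\geq cT^{-\kappa/2}$, and on $\mathcal{S}_T$ we have $\theta^\circ\in(0,2]^2$ and
\[
\HH_T(\theta^\circ)\geq(D-4)G,\qquad \HH_T(\theta_1,0)\leq G\Bigl(2-\frac{z^2}4\Bigr)\quad\text{for all }\theta_1.
\]
\end{lemma}

\begin{proof}
For $T\geq2$, we have $P(T/2\leq\tau\leq T)=(2^{\kappa/2}-1)T^{-\kappa/2}$. This gives the first assertion. On $\mathcal{S}_T$,
\[
\sqrt{g/\tau}\leq\rho\leq(T/2)^{(\kappa/L-1)/2}\to0,
\]
so $\theta^\circ\in(0,2]^2$ for large $T$. Moreover $G\leq T\beta^2\leq2G$.

At $\theta^\circ$ we have $z=1$, $\psi(z)=1$ and $\bar\mu=(\beta,0)$. Hence $I_1\geq-\sqrt{2G}-G\geq-3G$ and $I_2\geq(D-1)G$.

At $(\theta_1,0)$, (\ref{squares}) gives $I_1\leq1-(1+D^2)Gz^2/4$. Either $\psi(z)\leq|z|$ or $\psi(z)=z^2$, and $D\geq4$. Therefore $I_2\leq DG\psi(z)\leq G(1+D^2z^2/4)$. Adding these bounds and using $G\geq1$ finishes the proof.
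\end{proof}

\begin{theorem}\label{tlow}
Let $L,m>0$, $k\geq2$ and $0<q<q'\leq1$. There exists a LAQ family satisfying [B1] and [B2] for which the estimator with the penalty (\ref{bridge}) satisfies
\[
P(\mathcal{O}_T)\geq c\|a_T\|^{\kappa_k(q,q')}
\]
for all large $T$.
\end{theorem}

\begin{proof}
Take the family of Proposition \ref{pmodel}, and work on $\mathcal{S}_T$. Since $\bigl||\theta_1|^q-1\bigr|\leq|\theta_1-1|$,
\[
T^{q'/2}\bigl||\theta_1|^q-1\bigr|\leq\sqrt T\rho|z|\leq\sqrt2\,G|z|.
\]
By the last identity in (\ref{rel}),
\[
T^{q'/2}(\theta_2^\circ)^q\leq\sqrt2D^q\tau^{\delta/2}g^{q/2}=\sqrt2D^qG.
\]
Lemma \ref{lgap} now gives
\begin{align*}
\HH_T^\dagger(\theta^\circ)-\HH_T^\dagger(\theta^*)&\geq(D-6-2D^q)G>4G,\\
\HH_T^\dagger(\theta_1,0)-\HH_T^\dagger(\theta^*)&\leq G(2-z^2/4+\sqrt2|z|)\leq4G.
\end{align*}
Thus no maximizer has $\theta_2=0$, and $\mathcal{S}_T\subset\mathcal{O}_T$.
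\end{proof}

\begin{remark}
The exponent remains optimal if (\ref{tail}) and the tail bound in [B2] are replaced by bounded moments of orders $L$ and $m$, as in \cite{ky}. Indeed, the model built with slightly larger $L$ and $m$ has these moments, and $\kappa_k$ is continuous in $(L,m)$.

Example 4 of their arXiv version prints $2(1-q)$ where (\ref{kyrate}) has $2-q$. This appears to be a misprint, since their Proposition 5 and Example 5 have $2-q$. For $q>2/3$, the printed exponent exceeds $\kappa_3$ and so cannot hold.
\end{remark}

\section{Other penalties}\label{sall}

We now ask whether another penalty gives a better guarantee.
\begin{description}
\item[{[B4]}] $p_T(\theta)=\sum_j\varphi_T(|\theta_j|)$, where $\varphi_T:[0,\infty)\to[0,\infty)$ is nonrandom, nondecreasing and lower semicontinuous, and $\varphi_T(0)=0$.
\end{description}
The dependence on $T$ is unrestricted. So [B4] covers the Lasso, the Bridge, SCAD, MCP and penalties proportional to the number of nonzero components, with any nonrandom tuning. Put
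\[
\kappa_k^*=\kappa_k(0,1)=\min\Bigl\{\frac1{1/m+1/L},\ \frac{\ell-1}{1/m+\ell/L}\Bigr\}<\frac{3L}4.
\]

\begin{theorem}\label{tall}
For every penalty satisfying [B4] and every $\kappa'>\kappa_k^*$, there exists a LAQ family satisfying [B1] and [B2] such that
\[
\limsup_{T\to\infty}\|a_T\|^{-\kappa'}P(\mathcal{E}_T)=\infty.
\]
\end{theorem}

\begin{proof}
By continuity, we can take $q'\in(1,2)$ with $\kappa_k(0,q')<\kappa'$.

Suppose first that $\varphi_T(2)\leq T^{q'/2}$ for an unbounded set of $T$. Use the model of Section \ref{slow} with parameters $(0,q')$. Then $D>12$, and $G=\tau^{q'/2}$ by (\ref{rel}). For large $T$ in this set, $p_T(\theta^\circ)\leq2T^{q'/2}\leq4G$ on $\mathcal{S}_T$. Lemma \ref{lgap} gives
\[
\HH_T^\dagger(\theta^\circ)\geq(D-8)G>2G\geq\HH_T^\dagger(\theta_1,0)\qquad\text{for all }\theta_1.
\]
Hence $P(\mathcal{O}_T)\geq c\|a_T\|^{\kappa_k(0,q')}$ for these $T$, which is enough.

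Otherwise, $\varphi_T(2)>T^{q'/2}$ for all large $T$. Take $\theta^*=(\pi,0)$ and the nonrandom field
\[
\HH_T(\theta)=-T(\sin^2\theta_1+\theta_2^2)-T^{q'/2}\cos^2(\theta_1/2).
\]
It is LAQ with $\Gamma=2I$, and $M_T$ is bounded. Let $u=\sqrt T(\theta-\theta^*)$. For $2\leq\theta_1\leq4$ we have $\HH_T(\theta)\leq-c|u|^2$. For $|\theta_1|\leq2$ we have $\HH_T(\theta)\leq-T^{q'/2}\cos^21\leq-c|u|^{q'}$. So if $1<2-\varepsilon<q'$, the event in [B1] is empty for all large $r$, uniformly in $T$. Thus [B1] and [B2] hold.

If $0<|\theta_1|\leq2$, then $\cos(\theta_1/2)>1/2$, and
\[
\HH_T^\dagger(\theta)-\HH_T^\dagger(0,0)\leq\sin^2(\theta_1/2)\bigl\{T^{q'/2}-4T\cos^2(\theta_1/2)\bigr\}<0.
\]
If $\theta_1>2$ and $T$ is large, then $\HH_T^\dagger(\theta)\leq-\varphi_T(2)<-T^{q'/2}=\HH_T^\dagger(0,0)$. Therefore $\hat\theta_{T,1}=0$, and $P(\mathcal{U}_T)=1$ for all large $T$.
\end{proof}

Since $\kappa_k(q,1)\to\kappa_k^*$ as $q\downarrow0$, Theorems \ref{tup} and \ref{tall} give the following.

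\begin{corollary}
Let $a_T=T^{-1/2}I$. Then $\kappa_k^*$ is the supremum of the numbers $\kappa'$ for which some penalty satisfying [B4] has $P(\mathcal{E}_T)=O(\|a_T\|^{\kappa'})$ for every family satisfying [B1] and [B2]. As $m\to\infty$, it tends to $L/2$ for $k=2$, to $2L/3$ for $k=3$, and to $3L/4$ for $k\geq4$.
\end{corollary}

\begin{remark}
A two-step rule avoids this loss. Under [B1], an unpenalized maximizer $\tilde\theta_T$ satisfies $P(|\tilde\theta_T-\theta^*|\geq t)\leq C(\|a_T\|/t)^L$. Selecting the indices with $|\tilde\theta_{T,j}|>1/\log T$ therefore fails with probability $O((\|a_T\|\log T)^L)$. This rule is in the spirit of the P-O estimator of \cite{sy}.
\end{remark}

\begin{remark}
Theorem \ref{tall} does not cover weights chosen from the data. Also, $\varepsilon$ in [B1] may depend on the family, as it does in \cite{ky}. Theorems \ref{tlow} and \ref{tall} use this freedom, and we do not claim them for a prescribed $\varepsilon$.
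\end{remark}

\section{Application}\label{sapp}

Consider the volatility regression model
\[
Y_t=Y_0+\int_0^tb_v\,dv+\int_0^t\sigma(X_v,\theta^*)\,dw_v,\qquad t\in[0,1],
\]
where $w$ is a standard $(\mathcal{F}_t)$-Wiener process, and $b$ and $X$ are progressively measurable. The processes may be multidimensional. We observe $(X,Y)$ at $t_j=j/n$, and write $n$ in place of $T$. Put $S=\sigma\sigma'$, $S_j(\theta)=S(X_{t_{j-1}},\theta)$, $\Delta_jY=Y_{t_j}-Y_{t_{j-1}}$ and
\[
\HH_n(\theta)=-\frac12\sum_{j=1}^n\bigl\{\log\det S_j(\theta)+n(\Delta_jY)'S_j(\theta)^{-1}\Delta_jY\bigr\}.
\]
The penalty is $\xi\sum_i|\theta_i|^q$, with $\xi=n^{q'/2}$ and $0<q<q'\leq1$.

\begin{description}
\item[{[H]}] $\Theta$ is convex, and the following hold.
\begin{description}
\item[(i)] $\sup_t\|b_t\|_p<\infty$ for every $p>1$.
\item[(ii)] $\sigma$, $\partial_x\sigma$, $\partial_\theta\sigma$ and $\partial_\theta^2\sigma$ are continuous up to the boundary of $\Theta$, and have polynomial growth in $x$ uniformly in $\theta$. Moreover $\inf_{x,\theta}\det S>0$.
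\item[(iii)] $X$ is a continuous It\^o process whose initial value, drift and diffusion coefficients are bounded in every $L^p$, uniformly in $t$.
\end{description}
\end{description}
For convex $\Theta$, this follows from [H1] of \cite{ky}. The key index of \cite{uy} is
\[
\chi_0=\inf_{\theta\neq\theta^*}\frac1{2|\theta-\theta^*|^2}\int_0^1\sum_i(\lambda_i-1-\log\lambda_i)(X_t,\theta)\,dt,
\]
where $\lambda_i(x,\theta)$ are the eigenvalues of $S(x,\theta)^{-1}S(x,\theta^*)$. We impose no condition on the law of $\chi_0$.

\subsection{The upper bound}

Call a sequence of random variables $K_n$ {\it moderate} if $P(K_n>n^\eta)=O(n^{-N})$ for all $\eta,N>0$. Sums and products of nonnegative moderate sequences are moderate. So is the maximum of $n$ variables that are uniformly bounded in every $L^p$. Below, $K_n\geq1$ denotes a moderate sequence that does not depend on $\theta$, $j$ or $t$, and may change from line to line.

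The next lemma uses the Hellinger affinity to bound a likelihood ratio, as in \cite{ih}.

\begin{lemma}\label{lvol}
Under [H], for all $\theta\in\overline\Theta$,
\[
|\partial_\theta^2\HH_n(\theta)|\leq nK_n,\qquad h_n(\theta)\leq K_n-K_n^{-1}n\chi_0|\theta-\theta^*|^2.
\]
\end{lemma}

\begin{proof}
The variable $\sup_t|X_t|$ has moments of all orders. Hence, on $\{|x|\leq\sup_t|X_t|\}\times\overline\Theta$, the matrices $S$ and $S^{-1}$, their first derivatives in $x$ and their first two derivatives in $\theta$ are bounded by $K_n$. In particular $K_n^{-1}\leq\lambda_i\leq K_n$ there.

Let $y_j=\sqrt n\,\sigma(X_{t_{j-1}},\theta^*)\Delta_jw$ and $R_j=n\Delta_jY(\Delta_jY)'-y_jy_j'$. By the Burkholder--Davis--Gundy inequality, for $t_{j-1}\leq t\leq t_j$,
\[
\|y_j\|_p\leq C_p,\qquad \|X_t-X_{t_{j-1}}\|_p+\|\sqrt n\Delta_jY-y_j\|_p\leq C_pn^{-1/2}.
\]
Thus the three sequences
\begin{align}
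\max_j(|y_j|+\sqrt n|\Delta_jY|),\qquad\sum_j|R_j|^2,\qquad n\sum_j\int_{t_{j-1}}^{t_j}|X_t-X_{t_{j-1}}|^2dt \label{mod}
\end{align}
are moderate. The bound on $\partial_\theta^2\HH_n$ follows.

Put $A(x,\theta)=S(x,\theta)^{-1}-S(x,\theta^*)^{-1}$, $A_j=A(X_{t_{j-1}},\theta)$ and $Q=\sum_j|A_j|^2$. The quantities $|A|^2$ and $\sum_i(\lambda_i-1)^2$ are comparable up to a factor $K_n$. Let $\Lambda_j(\theta)$ be the logarithm of the ratio of the $N(0,S_j(\theta))$ density to the $N(0,S_j(\theta^*))$ density at $y_j$. Then
\begin{align}
h_n(\theta)=\sum_j\Lambda_j(\theta)-\frac12\sum_j{\rm Tr}(A_jR_j). \label{dec}
\end{align}
A Gaussian integral gives $E[e^{\Lambda_j(\theta)/2}\mid\mathcal{F}_{t_{j-1}}]=e^{-B_j(\theta)}$, where
\begin{align*}
B_j(\theta)&=\frac12\log\det\frac{S_j(\theta)+S_j(\theta^*)}2-\frac14\log\det\bigl(S_j(\theta)S_j(\theta^*)\bigr)\\
&=\frac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\ \geq\ \frac12\sum_i\frac{(1-\sqrt{\lambda_i})^2}{1+\lambda_i}\ \geq\ K_n^{-1}|A_j|^2
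\end{align*}
and $\lambda_i=\lambda_i(X_{t_{j-1}},\theta)$.

Consequently $F=\sum_j(\Lambda_j/2+B_j)$ satisfies $E[e^{F(\theta)}]=1$. On a $1/n$-net of $\overline\Theta$ with $O(n^{\sf p})$ points, the maximum of $F$ exceeds $n^\eta$ with probability at most $Cn^{\sf p}e^{-n^\eta}$. Also $F$ is Lipschitz with constant $nK_n$. Hence $\sup F\leq K_n$, and so $\sum_j\Lambda_j\leq K_n-K_n^{-1}Q$. By (\ref{mod}), the last term of (\ref{dec}) is at most $K_n\sqrt Q$ in absolute value. Completing the square, we obtain
\begin{align}
h_n(\theta)\leq K_n-K_n^{-1}Q. \label{hq}
\end{align}

Finally, $\lambda-1-\log\lambda\leq(\lambda-1)^2/\lambda$ and $|A(X_t,\theta)-A_j|\leq K_n|X_t-X_{t_{j-1}}|$. Together with (\ref{mod}), these give
\[
n\chi_0|\theta-\theta^*|^2\leq K_n\,n\int_0^1|A(X_t,\theta)|^2dt\leq K_n(Q+1).
\]
Substituting this in (\ref{hq}) proves the lemma.
\end{proof}

The exponent $\gamma$ in (\ref{gamma}) satisfies
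\[
0<\gamma<1-\frac{q'}2,\qquad q'-1+\gamma=\frac\delta{2-q}.
\]

\begin{theorem}\label{tvol}
Assume [H]. For all $\gamma'<\gamma$, $\gamma''<1-q'/2$ and $N>0$,
\begin{align*}
P(\mathcal{E}_n)&\leq P(\chi_0\leq n^{-\gamma'})+O(n^{-N}),\\
P(\mathcal{U}_n)&\leq P(\chi_0\leq n^{-\gamma''})+O(n^{-N}).
\end{align*}
\end{theorem}

\begin{proof}
Put $d=|\hat\theta_n-\theta^*|$ and $\Pi=\xi\sum_{j\in\jz}|\hat\theta_{n,j}|^q$. Comparison with $\theta^*$ gives $\Pi\leq h_n(\hat\theta_n)+C\xi d$. On $\{\chi_0>0\}$, we apply Lemma \ref{lvol} and complete the square in $d$. This yields
\begin{align}
\Pi+n\chi_0d^2\leq K_n\Bigl(1+\frac{\xi^2}{n\chi_0}\Bigr). \label{basic}
\end{align}
Take one $K_n$ for both (\ref{basic}) and Lemma \ref{lvol}. It suffices to work on $\{K_n\leq n^\eta\}$, with $\eta>0$ small and $n$ large.

If $\chi_0>n^{-\gamma''}$, then
\[
d^2\leq n^\eta\bigl(n^{\gamma''-1}+n^{q'-2+2\gamma''}\bigr)\to0.
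\]
This excludes $\mathcal{U}_n$ and proves the second inequality.

Let $\chi_0>n^{-\gamma'}$. The same argument excludes $\mathcal{U}_n$ and shows that $d$ is small. Suppose that $x=\hat\theta_{n,j}\neq0$ for some $j\in\jz$. Then (\ref{second}) gives $(2-2^q)\xi|x|^q\leq n^{1+\eta}x^2$, and hence
\[
\Pi\geq\xi|x|^q\geq cn^{\delta/(2-q)-\eta}.
\]
On the other hand, (\ref{basic}) gives $\Pi\leq n^\eta(1+n^{q'-1+\gamma'})$. These bounds are incompatible for small $\eta$, because $\delta/(2-q)>\max\{0,q'-1+\gamma'\}$.
\end{proof}

\subsection{Sharpness of the exponent $\gamma$}

We use the diffusion coefficient from the simulation of \cite{ky}, with different covariates. Let $w$ be one-dimensional, $\Theta=(-2,4)^2$, $\theta^*=(1,0)$, $b=0$ and
\begin{align}
\sigma(x,\theta)=\exp(\theta_1\sin x^1+\theta_2\sin x^2),\qquad X_t=(\arcsin V,\ t). \label{volmodel}
\end{align}
Here $V$ is any $\mathcal{F}_0$-measurable random variable with values in $(0,1]$. Condition [H] holds.

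In this model the penalty shrinks $\theta_1$, and the second covariate compensates for the shrinkage. For the Lasso, the same mechanism underlies the irrepresentable condition of \cite{zy}.

\begin{theorem}\label{tvollow}
In the model (\ref{volmodel}), $cV^2\leq\chi_0\leq CV^2$. Moreover, there exists $c_2>0$ such that
\[
P(\mathcal{E}_n\mid V)\geq1-o(1)\qquad\text{on }\{\chi_0\leq c_2n^{-\gamma}\},
\]
where the term $o(1)$ is nonrandom.
\end{theorem}

\begin{proof}
Put $v_t=V(\theta_1-1)+\theta_2\sin t$, which is bounded. The integrand in the definition of $\chi_0$ is $e^{-2v_t}-1+2v_t$, which is comparable to $v_t^2$. The functions $1$ and $\sin t$ are linearly independent. So $\int_0^1v_t^2dt$ is comparable to $V^2(\theta_1-1)^2+\theta_2^2$. This proves the first assertion.

Let $Z_j=\sqrt n\Delta_jw$, $f_j=\sin t_{j-1}$ and $\bar f=n^{-1}\sum_jf_j$. Then $\bar f\to1-\cos1>0$, and
\[
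\HH_n(\theta)=-nV-\sum_j\bigl\{v_{t_{j-1}}+\tfrac12Z_j^2\exp(-2v_{t_{j-1}})\bigr\}.
\]
At every point with $\theta_2=0$, differentiation gives
\begin{align}
\partial_{\theta_2}\HH_n-\frac{\bar f}V\partial_{\theta_1}\HH_n=e^{-2V(\theta_1-1)}\sum_j(f_j-\bar f)Z_j^2. \label{scores}
\end{align}
Put $x_n=(\xi/n)^{1/(2-q)}$. Then $\xi x_n^q=nx_n^2$, $x_n\to0$ and $\sqrt nx_n\to\infty$. The event
\[
\mathcal{A}_n=\Bigl\{\sum_jZ_j^2\leq2n,\ \Bigl|\sum_j(f_j-\bar f)Z_j^2\Bigr|\leq nx_n\Bigr\}
\]
is independent of $V$. Its probability tends to one by Chebyshev's inequality. On $\mathcal{A}_n$, we have $|\partial_{\theta_2}^2\HH_n|\leq Cn$ throughout $\overline\Theta$.

Suppose that $\mathcal{A}_n$ occurs and $\mathcal{E}_n$ does not. Then $\hat\theta_n=(\hat\theta_{n,1},0)$ with $\hat\theta_{n,1}\neq0$. Moving the first component toward zero cannot increase $\HH_n^\dagger$. Therefore, even if $\hat\theta_n$ is on the boundary,
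\[
|\partial_{\theta_1}\HH_n(\hat\theta_n)|\geq q\xi|\hat\theta_{n,1}|^{q-1}\geq c\xi.
\]
Moving the second component to $\pm x_n$ cannot increase $\HH_n^\dagger$ either. Therefore
\[
|\partial_{\theta_2}\HH_n(\hat\theta_n)|\,x_n\leq Cnx_n^2+\xi x_n^q\leq Cnx_n^2.
\]
Now (\ref{scores}) yields $\xi/V\leq Cnx_n$ for large $n$. That is, $V\geq cx_n^{1-q}=cn^{-\gamma/2}$. Hence $\mathcal{A}_n\cap\{\chi_0\leq c_2n^{-\gamma}\}\subset\mathcal{E}_n$ for a small enough $c_2$ and all large $n$.
\end{proof}

\begin{corollary}\label{cvol}
Let $\nu>0$. If [H] holds and $P(\chi_0\leq t)\leq Ct^\nu$ for $t>0$, then $P(\mathcal{E}_n)\leq n^{-\nu\gamma+o(1)}$. The model (\ref{volmodel}) with $P(V^2\leq t)=t^\nu$ on $[0,1]$ satisfies these assumptions, and in it
\[
\lim_{n\to\infty}\frac{-\log P(\mathcal{O}_n)}{\log n}=\nu\,\frac{(1-q)(2-q')}{2-q}
\]
for all $0<q<q'\leq1$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{tvol}. In the model (\ref{volmodel}), Theorem \ref{tvollow} gives $P(\mathcal{E}_n)\geq cn^{-\nu\gamma}$. Theorem \ref{tvol} gives $P(\mathcal{U}_n)\leq n^{-\nu(1-q'/2)+o(1)}$, which is of smaller order. Since $P(\mathcal{O}_n)\geq P(\mathcal{E}_n)-P(\mathcal{U}_n)$, the limit follows.
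\end{proof}

\begin{remark}
The model in Corollary \ref{cvol} does not depend on $q$ or $q'$. So in one fixed model, raising the penalty level $n^{q'/2}$ increases the probability of overfitting by a power of $n$. This model has a polynomial lower tail for $\chi_0$. It is therefore outside [H2] of \cite{ky}, which requires $P(\chi_0\leq t)=O(t^\nu)$ for every $\nu$. Under [H2], Theorem \ref{tvol} gives $P(\mathcal{E}_n)=O(n^{-N})$ for every $N$, in agreement with their results.
\end{remark}

\end{document}
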